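\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ber}{\mathrm{Bernoulli}}

\begin{document}

\title{How Much Information Can $k$ Bits Retain About $n$ Outputs of a Binary Symmetric Channel?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\parskip 3pt
\maketitle

\begin{abstract}
A uniform binary vector $X^n$ is sent over a binary symmetric channel with crossover probability $0<\alpha<1/2$, producing $Y^n$. The maximum of $I(f(X^n);Y^n)$ over $k$-bit quantizers $f$ is known for $k=1$ and for $k=n-1$. We give an explicit expression that is within an \emph{absolute} constant of this maximum for all $n$, all $1\le k<n$ and all $\alpha$. For fixed $\alpha$ and rates bounded away from one, it shows that the maximum equals the information bottleneck bound for $k-\frac12\log k$ bits, up to $O(1)$. Near $k=n$ we prove a finer estimate, which reveals a staircase. For fixed $\alpha$ and fixed non-integer $\theta>0$, the best quantizer to $n-\lfloor\theta\log n\rfloor$ bits loses $\lceil\theta\rceil(1-2\alpha)\log\frac{1-\alpha}{\alpha}+o(1)$ bits of information.
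\end{abstract}

\section{Introduction}

Draw $X^n$ uniformly from $\{0,1\}^n$ and set $Y^n=X^n\oplus Z^n$, where the noise $Z^n$ is i.i.d.\ $\Ber(\alpha)$, independent of $X^n$, and $0<\alpha<1/2$. For integers $1\le k<n$ we study
\[
I^*(n,k,\alpha)\triangleq\max_{f:\{0,1\}^n\to\{0,1\}^k}I(f(X^n);Y^n).
\]
Write $h$ for the binary entropy function and $a*b\triangleq a(1-b)+b(1-a)$. Logarithms in this section are binary.

Keeping $k$ coordinates yields $k(1-h(\alpha))$ bits. Courtade and Kumar~\cite{ck} conjectured that this is optimal for $k=1$, and this was recently proved~\cite{chen,kt,mb,ks}. Huleihel and Ordentlich~\cite{ho} proved that it is optimal for $k=n-1$. In between, quantizers built from codes can do better~\cite{ct,mb}. The standard converse is the information bottleneck bound
\begin{equation}
I^*(n,k,\alpha)\le F_n(k),\qquad F_n(x)\triangleq n\left(1-h\left(\alpha*h^{-1}(1-x/n)\right)\right),\label{eq:ib}
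\end{equation}
which follows from Mrs.\ Gerber's Lemma~\cite{wz}. At a fixed rate it is tight up to $o(n)$~\cite{ec,ct}. As pointed out in~\cite{ho}, this accuracy is of no use at the two ends of the range of $k$.

In this paper we determine $I^*$ over the whole range, up to a constant that depends on none of the three parameters. Let $B_w$ be the Hamming ball of radius $w$ about the origin, let $V_w\triangleq|B_w|$, and let $\mu_w\triangleq2^{k-n}V_w$. Let $t$ be the sphere-covering radius, defined by $\mu_{t-1}<1\le\mu_t$. Then $1\le t\le n/2$. Put
\begin{equation}
p\triangleq\frac tn,\qquad s\triangleq1-2p,\qquad\beta\triangleq\alpha*p,\qquad\chi\triangleq\frac12\log\frac{1+ns^2\beta}{1+ns^2\alpha}.\label{eq:par}
\end{equation}

\begin{theorem}\label{thm:main}
There is an absolute constant $K$ such that, for all $1\le k<n$ and all $0<\alpha<1/2$,
\[
\left|I^*(n,k,\alpha)-\left[n\left(1-h(\beta)\right)+\chi+\log\left(1+\frac{\mu_{t-1}}{\beta}\right)\right]\right|\le K.
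\]
\end{theorem}

The first term in the brackets is what a covering code of radius $t$ guarantees. The second arises because the weight of a noisy point of a ball fluctuates less than a binomial variable. The third is the gain from covering with radius $t-1$ and then discarding the surplus bits. The last two terms lie between $0$ and $\log(1+1/\alpha)$, so they matter only at low noise.

When $n-k=o(n)$, the ratio $\mu_t/\mu_{t-1}$ is large, and the next theorem is more accurate. Let $D\triangleq(1-2\alpha)\log\frac{1-\alpha}{\alpha}$.

\begin{theorem}\label{thm:fine}
There is an absolute constant $K$ such that, for all $1\le k<n$ and all $0<\alpha<1/2$,
\[
-2De^{-\mu_t}\le I^*(n,k,\alpha)-n\left(1-h(\beta)\right)\le K\sqrt{\mu_{t-1}/\alpha}.
\]
\end{theorem}

The main content of both theorems is the upper bound on $I^*$. By the channel comparison in the proof of~\cite[Corollary 1]{ho}, the upper bounds also hold for every binary-input memoryless output-symmetric channel of capacity $1-h(\alpha)$. We do not optimize $K$, and the theorems do not recover the exact results for $k=1$ and $k=n-1$.

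A $\frac12\log n$ redundancy is classical in lossy compression with an additive distortion measure~\cite{zyw}, and nonasymptotic bounds for remote sources under an excess-distortion criterion appear in~\cite{kv}. These results give no converse for $I^*$, since $Y^n$ need not have a product law given $f(X^n)$. The first corollary shows that a penalty of the same form is nevertheless unavoidable, even at vanishing rates.

\begin{corollary}[Rates bounded away from one]\label{cor:log}
Fix $\alpha$ and $\epsilon>0$. Uniformly over $1\le k\le(1-\epsilon)n$,
\[
I^*(n,k,\alpha)=F_n\left(k-\tfrac12\log k\right)+O(1).
\]
If also $k\le\sqrt n$, then $I^*(n,k,\alpha)=(1-2\alpha)^2\left(k-\frac12\log k\right)+O(1)$.
\end{corollary}

\begin{pf}
Let $x=n(1-h(p))$, which is of order $ns^2$. Theorem~\ref{thm:main} gives $I^*=F_n(x)+O(1)$. Since $2^{nh(p)}\ge V_t\ge2^{\epsilon n}$, the number $p$ is bounded away from zero. Proposition~\ref{prop:vol} below then gives $\mu_t=O(1)$ and $k=x+\frac12\log(1+x)+O(1)$. Hence $x=k-\frac12\log k+O(1)$. The slope of $F_n$ lies in $[0,1]$, by Proposition~\ref{prop:scalar}, which proves the first claim. The second follows from the Taylor expansion $F_n(x)=(1-2\alpha)^2x+O(x^2/n)$.
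\end{pf}

Now suppose that about $\theta\log n$ bits are discarded. The bound~\eqref{eq:ib} says that at least $\theta D-o(1)$ bits of information are lost. The true loss is a step function of $\theta$.

\begin{corollary}[The staircase]\label{cor:stair}
Fix $\alpha$ and a non-integer $\theta>0$, and let $k=n-\lfloor\theta\log n\rfloor$. Then
\[
\lim_{n\to\infty}\left[I(X^n;Y^n)-I^*(n,k,\alpha)\right]=\lceil\theta\rceil D.
\]
The limit is attained by applying Hamming decoders to $\lceil\theta\rceil$ disjoint blocks and keeping all other coordinates.
\end{corollary}

\begin{pf}
For large $n$ we have $t=\lceil\theta\rceil$, $\mu_{t-1}\to0$ and $\mu_t\to\infty$. By Theorem~\ref{thm:fine}, the loss is $n(h(\beta)-h(\alpha))+o(1)$, which tends to $tD$. For the construction, split $n-k$ as evenly as possible into $r_1+\dots+r_t$, and use Hamming codes of lengths $2^{r_j}-1=o(n)$. The resulting quantizer takes $2^k$ values and changes at most $t$ coordinates of its input. By~\eqref{eq:cross} below, it satisfies $H(Y^n|f(X^n))\le nh(\beta)$.
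\end{pf}

For instance, $n-2.1\log n$ bits are asymptotically no more informative than $n-2.9\log n$ bits. More generally, fix $\alpha$ and let $r\to\infty$ with $r=o(n)$. The gaps between the consecutive numbers $\log V_w$ that meet $[0,r]$ tend to infinity. Theorem~\ref{thm:fine} therefore determines $I^*$ up to $o(1)$ for all but a vanishing fraction of the values $n-r\le k<n$.

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:fine}}

From here on all logarithms, including those in $h$, $\chi$ and $D$, are natural. The letters $c,C$ denote positive absolute constants that may change from line to line, and $O(\cdot)$ hides only absolute constants. We write $|x^n|$ for the Hamming weight and $d(\cdot\|\cdot)$ for the binary divergence, and set
\[
\rho\triangleq1-2\alpha,\qquad\ell(q)\triangleq\ln\frac{1-q}{q},\qquad\ell\triangleq\ell(p),\qquad D_p\triangleq\rho\,\ell(\beta).
\]
Note that $\max\{\alpha,p\}\le\beta\le\min\{\alpha+p,1/2\}$. For any random vector $A^n$ independent of $Z^n$, computing the cross-entropy against the i.i.d.\ $\Ber(\beta)$ law gives
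\begin{equation}
H(A^n\oplus Z^n)=nh(\beta)+D_p\left(\E|A^n|-t\right)-\KL\left(A^n\oplus Z^n\,\|\,\Ber(\beta)^{\otimes n}\right).\label{eq:cross}
\end{equation}

\begin{proposition}[Volumes of balls]\label{prop:vol}
We have $V_{w-1}\le(1-s)V_w$ for $1\le w\le t$. Moreover, $V_t\le2V_{t-1}/p$, and
\[
\ln V_t=nh(p)-\tfrac12\ln(1+ns^2p)+O(1).
\]
\end{proposition}

\begin{pf}
For $j\le t$ we have $\binom n{j-1}/\binom nj=\frac j{n-j+1}\le\frac p{1-p}\le1-s$, and summing gives the first claim. The second follows from $V_t/V_{t-1}\le1+\binom nt/\binom n{t-1}=(n+1)/t$.

By Stirling's formula, $\binom nt$ is within a constant factor of $e^{nh(p)}/\sqrt{np}$. The upper bound on $\ln V_t$ follows from $V_t\le e^{nh(p)}$ and $sV_t\le\binom nt$. For the lower bound let $\eta=s+n^{-1/2}$. If $t-\sqrt n\le j\le t$, then $\frac j{n-j+1}\ge1-6\eta$. Hence $\binom n{t-i}\ge\frac12\binom nt$ for $0\le i\le1/(12\eta)$. This gives $V_t\ge\binom nt/(24\eta)\ge ce^{nh(p)}/(1+s\sqrt{np})$.
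\end{pf}

As in~\cite{ho}, the converse treats each cell of the quantizer separately.

\begin{definition}[\cite{ho}]
Let $U_S$ be uniform on $S\subset\{0,1\}^n$ and independent of $Z^n$. Then $H_m^n(\alpha)$ denotes the minimum of $H(U_S\oplus Z^n)$ over all sets with $|S|=m$.
\end{definition}

We use two facts about this function. It is non-decreasing in $m$~\cite[Proposition 2]{ho}. Its minimum is attained by a \emph{monotone} set, that is, a set closed under changing ones to zeros~\cite[Lemma 2]{ho}. The following strengthening of Mrs.\ Gerber's Lemma is proved in Section~\ref{sec:H}.

\begin{lemma}\label{lem:key}
There is an absolute constant $K_0$ such that, with $\Psi(\zeta)\triangleq\ln(1+\zeta)+K_0\min\{1,\sqrt\zeta\}$, the following holds. For every integer $1\le t\le n/2$, with the notation~\eqref{eq:par}, and every $1\le m\le V_t$,
\[
H_m^n(\alpha)\ge nh(\beta)-\chi-\Psi\left(\frac{V_{t-1}}{\beta m}\right).
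\]
\end{lemma}

\begin{pf}[Proof of the upper bounds]
Let $m_1,m_2,\dots$ be the sizes of the nonempty cells of $f$. There are at most $2^k$ of them, and $1/V_t\le2^{k-n}$. Therefore
\[
\sum_j\frac{m_j}{2^n}\cdot\frac1{\min\{m_j,V_t\}}\le\sum_j\frac{m_j}{2^n}\left(\frac1{m_j}+\frac1{V_t}\right)\le2\cdot2^{k-n}.
\]
The function $\Psi$ is increasing and concave. Monotonicity in $m$, Lemma~\ref{lem:key} and Jensen's inequality thus give
\[
H(Y^n|f(X^n))\ge\sum_j\frac{m_j}{2^n}H^n_{\min\{m_j,V_t\}}(\alpha)\ge nh(\beta)-\chi-\Psi\left(\frac{2\mu_{t-1}}\beta\right).
\]
Since $H(Y^n)=n\ln2$, the upper bound in Theorem~\ref{thm:main} follows. For Theorem~\ref{thm:fine}, use $\Psi(\zeta)\le C\sqrt\zeta$ and $\beta\ge\alpha$, together with $\chi\le\frac12\ln(1+p/\alpha)\le\sqrt{p/\alpha}$ and $p\le2V_{t-1}/V_t\le2\mu_{t-1}$.
\end{pf}

For the lower bounds we need two propositions. The first is a standard rejection sampling argument, as in~\cite{hjmr}.

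\begin{proposition}[From a ball to a quantizer]\label{prop:rej}
For every $0\le w\le n$ there is a $k$-bit quantizer $f$ with
\[
H(Y^n|f(X^n))\le H(U_{B_w}\oplus Z^n)+\ln(1+1/\mu_w)+1.
\]
\end{proposition}

\begin{pf}
Let $\mathcal C=(c_1,c_2,\dots)$ be i.i.d.\ uniform vectors, and let $T$ be the first index with $X^n\oplus c_T\in B_w$. Then $X^n\oplus c_T$ is uniform on $B_w$, and $\E T=2^n/V_w$. Put $f(X^n)=T\bmod2^k$ and $T'=\lceil T/2^k\rceil$. The pair $(f(X^n),T')$ determines $T$, so
\[
H(Y^n|f(X^n),\mathcal C)\le H(T')+H(Y^n\oplus c_T)=H(T')+H(U_{B_w}\oplus Z^n).
\]
As $T'$ is a positive integer, $H(T')\le1+\ln\E T'\le1+\ln(1+1/\mu_w)$. Some realization of $\mathcal C$ is at least as good as the average.
\end{pf}

\begin{proposition}[Entropy of a noisy ball]\label{prop:ball}
For $w\in\{t-1,t\}$,
\[
H(U_{B_w}\oplus Z^n)\le nh(\beta)-\chi-(t-w)\ln(1/\beta)+C.
\]
\end{proposition}

\begin{pf}
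We have $D_p=\ell(\beta)-2\alpha\ell(\beta)\ge\ln(1/\beta)-2$ and $D_p\ge0$. It is therefore enough to show that the divergence in~\eqref{eq:cross}, for $A^n=U_{B_w}$, is at least $\chi-C$. This is clear if $ns^2\beta\le1$, so assume otherwise.

Let $W=|U_{B_w}|$ and $W'=|U_{B_w}\oplus Z^n|$. Proposition~\ref{prop:vol} gives $\E(t-W)\le1/s$. Given $W$, the variable $W'$ has mean $n\beta+\rho(W-t)$ and variance at most $n\alpha$. Since $W'$ is an integer,
\[
H(W')\le\ln\left(1+\E|W'-n\beta|\right)+C\le\tfrac12\ln(n\alpha+s^{-2})+C.
\]
Every atom of the $\mathrm{Binomial}(n,\beta)$ law is at most $C/\sqrt{n\beta}$. By data processing, the divergence is at least $\frac12\ln(n\beta)-H(W')-C\ge\chi-C$.
\end{pf}

\begin{pf}[Proof of the lower bounds]
Apply Propositions~\ref{prop:rej} and~\ref{prop:ball} with $w=t$ and with $w=t-1$. Since $\mu_{t-1}<1\le\mu_t$, the better of the two quantizers satisfies
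\[
H(Y^n|f(X^n))\le nh(\beta)-\chi-\max\left\{0,\ln\frac{\mu_{t-1}}\beta\right\}+C.
\]
This completes the proof of Theorem~\ref{thm:main}.

The lower bound in Theorem~\ref{thm:fine} is trivial if $s=0$, so let $s>0$. Map $X^n$ to the nearest of $2^k$ i.i.d.\ uniform codewords. The distance $\Delta$ to this codeword has $\Pr(\Delta>w)=(1-2^{-n}V_w)^{2^k}$, and in particular $\Pr(\Delta>t)\le e^{-\mu_t}$. The binomial law is log-concave, so its hazard rate $\binom nw/(2^n-V_{w-1})$ is non-decreasing. For $w\ge t$ this rate is at least $2^{-n}\binom nt\ge2^{-n}sV_t\ge2^{-k}s$. Thus $\Pr(\Delta>w)\le e^{-s}\Pr(\Delta>w-1)$ for $w\ge t$, and
\[
\E\Delta-t\le\sum_{w\ge t}\Pr(\Delta>w)\le\frac{2e^{-\mu_t}}s.
\]
By convexity, $D_p=2\rho\operatorname{artanh}(\rho s)\le sD$. Applying~\eqref{eq:cross} to the quantization error, we find a codebook with $H(Y^n|f(X^n))\le nh(\beta)+2De^{-\mu_t}$.
\end{pf}

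\section{Bounds on $H_m^n(\alpha)$}\label{sec:H}

It remains to prove Lemma~\ref{lem:key}. Fix $t$, a size $m\le V_t$, and a monotone set $S$ that attains $H_m^n(\alpha)$. In this section $X^n$ stands for $U_S$, and $Y^n=X^n\oplus Z^n$. Put
\begin{equation}
\omega\triangleq\frac{V_t}m,\qquad\zeta\triangleq\frac{V_{t-1}}{\beta m},\qquad\text{so that}\qquad1\le\omega\le\frac{2\beta\zeta}p\label{eq:omega}
\end{equation}
by Proposition~\ref{prop:vol}. Let $q_i\triangleq\Pr(X_i=1|Y^{i-1})$. Monotonicity of $S$ gives $\Pr(X_i=1|X^{i-1})\le1/2$, and hence $q_i\le1/2$. By the chain rule,
\begin{equation}
H_m^n(\alpha)=\sum_{i=1}^n\E\,h(\alpha*q_i).\label{eq:chain}
\end{equation}
Mrs.\ Gerber's Lemma follows from~\eqref{eq:chain}, from convexity, and from the bound $\sum_i\E h(q_i)\ge\ln m$~\cite{wz}. We sharpen the last two steps, starting with convexity. For $0<q<1/2$ let
\[
\lambda(q)\triangleq\frac{\rho\,\ell(\alpha*q)}{\ell(q)}
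\]
be the derivative of $h(\alpha*q)$ with respect to $h(q)$. It extends continuously to $\lambda(1/2)=\rho^2$.

\begin{proposition}[Quantitative convexity]\label{prop:scalar}
The function $\lambda$ is increasing, with values in $(0,1]$. There is an absolute constant $c_0>0$ such that, for all $0\le q\le1/2$,
\[
h(\alpha*q)-h(\beta)\ge\lambda(p)\left[h(q)-h(p)+c_0\min\{\alpha,p\}\,\mathbf 1\{q<p/2\}\right].
\]
\end{proposition}

\begin{pf}
Define
\[
M(z)\triangleq\frac{z(1-z)\ell(z)}{1-2z}=\frac12-\sum_{j\ge1}\frac{(1-2z)^{2j}}{4j^2-1}.
\]
The series shows that $M'>0$ on $(0,1/2)$. Differentiating, and using $1-2(\alpha*z)=\rho(1-2z)$, we get
\begin{equation}
(\ln\lambda)'(z)=\frac1{z(1-z)\ell(z)}\left(1-\frac{M(z)}{M(\alpha*z)}\right)>0.\label{eq:dl}
\end{equation}
This proves the first claim. It also shows that
\begin{equation}
h(\alpha*q)-h(\beta)-\lambda(p)\left[h(q)-h(p)\right]=\int_q^p\ell(z)\left[\lambda(p)-\lambda(z)\right]dz\ge0.\label{eq:def}
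\end{equation}

The function $zM'(z)/M(z)$ is positive and continuous on $(0,7/16]$, and tends to $1$ as $z\to0$. It is therefore at least $c$ on this interval. For $z\le3/8$, the point $z+\min\{\alpha,z\}/6$ is at most $7/16$ and at most $\alpha*z$. So, for such $z$, the bracket in~\eqref{eq:dl} is at least $c\min\{1,\alpha/z\}$.

Let $\tau=\min\{1,\alpha/p\}$ and $z\in[p/2,5p/8]$. Integrating~\eqref{eq:dl} over $[5p/8,3p/4]$ gives $\ln(\lambda(p)/\lambda(z))\ge c\tau/\ell(z)$. Since $\ell(z)\ge\ell(5/16)>0$, it follows that $\ell(z)[\lambda(p)-\lambda(z)]\ge c\tau\lambda(p)$. For $q<p/2$, the integral in~\eqref{eq:def} is thus at least $c\tau p\lambda(p)$.
\end{pf}

The sum $\sum_i\E h(q_i)$ is the expected logarithmic loss of predicting each input from the past \emph{outputs}. We show that this task costs noticeably more than $\ln m$, unless many predictions are close to zero.

\begin{definition}[Prediction from the noisy past]
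A \emph{predictor} is a sequence of functions $r_i:\{0,1\}^{i-1}\to[0,1/2]$. We abbreviate $r_i=r_i(Y^{i-1})$. Its \emph{loss} is
\[
L\triangleq\sum_{i=1}^nL_i,\qquad L_i\triangleq-X_i\ln r_i-(1-X_i)\ln(1-r_i).
\]
We denote by $N$ the number of indices with $r_i<p/2$.
\end{definition}

\begin{lemma}[Excess loss]\label{lem:pred}
Let $\kappa=\ln(2^n/m)$, $\nu=\kappa\min\{\alpha,p/2\}$ and $L_*=\ln m+\frac12\ln(1+\nu)$. For every predictor and every $x\ge0$,
\[
\Pr\left(L\le L_*-x,\ N\le\kappa/8\right)\le Ce^{-x}.
\]
\end{lemma}

\begin{remark}
Combining a change of measure with anti-concentration is the usual source of $\frac12\log n$ terms; see~\cite[Lemma 47]{ppv}. Here the terms $L_i$ are dependent. We therefore pass to a law under which the predictor generates the input through feedback. Under that law the terms are independent given the whole output.
\end{remark}

We use the Kolmogorov--Rogozin inequality in the form due to Esseen~\cite{esseen}. If $\xi_1,\dots,\xi_n$ are independent real random variables and $\xi_i'$ is an independent copy of $\xi_i$, then
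\begin{equation}
\sup_z\Pr\Big(\sum_i\xi_i\in[z-1,z]\Big)\le C\Big(\sum_i\E\min\{1,(\xi_i-\xi_i')^2\}\Big)^{-1/2}.\label{eq:kr}
\end{equation}

\begin{pf}[Proof of Lemma~\ref{lem:pred}]
Define a law $Q$ for $(X^n,Y^n)$ sequentially: draw $X_i\sim\Ber(r_i(Y^{i-1}))$, and pass it through the channel to obtain $Y_i$. If $P$ is the true law and $P_{Y|X}$ is the channel, then
\begin{equation}
Q(x^n,y^n)=\prod_ie^{-L_i}P_{Y|X}(y_i|x_i),\qquad P(x^n,y^n)\le\frac{e^L}m\,Q(x^n,y^n)\quad\text{whenever }L<\infty.\label{eq:com}
\end{equation}
We claim that, for all $z\le L_*$,
\begin{equation}
Q\left(L\in[z-1,z],\ N\le\kappa/8\right)\le\frac C{\sqrt{1+\nu}}.\label{eq:ac}
\end{equation}
The lemma follows from~\eqref{eq:com} and~\eqref{eq:ac} by summing over $z=L_*-x-j$ for $j=0,1,\dots$.

For fixed $y^n$, the product in~\eqref{eq:com} factorizes over the $x_i$. Hence $X_1,\dots,X_n$ are independent under $Q$ given $Y^n$. The conditional variance $\sigma_i^2$ of $X_i$ depends only on $Y^i$, and Bayes' rule gives
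\begin{equation}
\E_Q[\sigma_i^2|Y^{i-1}]=\frac{r_i(1-r_i)\alpha(1-\alpha)}{(\alpha*r_i)(1-\alpha*r_i)}\ge\frac{\min\{\alpha,r_i\}}8.\label{eq:var}
\end{equation}
Let $u_i=1-2r_i$ and $\mathcal I=\{i:r_i\ge p/2\}$, and put
\[
v=\sum_{i\in\mathcal I}u_i^2,\qquad\Sigma=\sum_{i\in\mathcal I}u_i^2\sigma_i^2.
\]
We split the event in~\eqref{eq:ac} into three parts.

First, suppose that $v<\kappa/8$. Since $L\le L_*\le n\ln2-\kappa/2$, we have $\sum_i(\ln2-L_i)\ge\kappa/2$. The indices outside $\mathcal I$ contribute at most $N\ln2\le\kappa/8$ to this sum. Consequently
\[
\sum_{i\in\mathcal I}(\ln2-L_i-u_i^2)\ge\kappa/4.
\]
On the other hand, $\E_Q[2e^{-L_i}|X^{i-1},Y^{i-1}]=1+u_i^2\le e^{u_i^2}$, and membership of $i$ in $\mathcal I$ is determined by $Y^{i-1}$. So the exponential of the last sum has $Q$-mean at most one. By Markov's inequality, this part has probability at most $e^{-\kappa/4}$.

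Second, suppose that $v\ge\kappa/8$ and $\Sigma<\nu/256$. Let $\bar\Sigma=\sum_{i\in\mathcal I}u_i^2\,\E_Q[\sigma_i^2|Y^{i-1}]$. By~\eqref{eq:var}, $\bar\Sigma\ge\nu/64$ on this event. Since $e^{-a}\le1-a/2$ for $a\in[0,1]$, the same argument gives $\E_Qe^{\bar\Sigma/2-\Sigma}\le1$. This part has probability at most $e^{-\nu/256}$.

Third, condition on a value of $Y^n$ with $\Sigma\ge\nu/256$. The terms $L_i$ are then independent. For $i\in\mathcal I$, the two values of $L_i$ differ by $\ell(r_i)\ge u_i$, so the $i$th summand on the right of~\eqref{eq:kr} is at least $2\sigma_i^2u_i^2$. The conditional probability that $L\in[z-1,z]$ is therefore at most $C/\sqrt\nu$.

Since $\kappa\ge\nu$, the three bounds give~\eqref{eq:ac} for $\nu\ge1$. For $\nu<1$ it is trivial.
\end{pf}

\begin{corollary}\label{cor:pred}
For every predictor and every $\epsilon>0$,
\begin{equation}
\E L\ge nh(p)-\chi-\ln\omega-\epsilon\min\{\alpha,p\}\,\E N-C_\epsilon,\label{eq:mean}
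\end{equation}
where $C_\epsilon$ depends only on $\epsilon$. If $N$ is identically zero, then for all real $x$,
\begin{equation}
\Pr\left(L\le nh(p)-\chi-x\right)\le C\omega e^{-x}.\label{eq:tail}
\end{equation}
\end{corollary}

\begin{pf}
Hoeffding's inequality gives $\kappa\ge\ln(2^n/V_t)\ge ns^2/2$, so $\nu\ge ns^2\min\{\alpha,p\}/4$. By Proposition~\ref{prop:vol},
\[
L_*\ge nh(p)-\ln\omega-\frac12\ln\frac{1+ns^2p}{1+ns^2\min\{\alpha,p\}}-C\ge nh(p)-\ln\omega-\chi-C.
\]
Now~\eqref{eq:tail} follows from Lemma~\ref{lem:pred} when $x\ge\ln\omega+C$, and is trivial otherwise.

For~\eqref{eq:mean} we bound $\E(L_*-L)$. By Lemma~\ref{lem:pred}, the event $N\le\kappa/8$ contributes at most $C$. On its complement $\nu\le8\min\{\alpha,p\}N$, and hence
\[
L_*-L\le(\ln m-L)^++\epsilon\min\{\alpha,p\}N+C_\epsilon.
\]
Finally,~\eqref{eq:com} gives $\Pr(L\le\ln m-x)\le e^{-x}$, so $\E(\ln m-L)^+\le1$.
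\end{pf}

We can now prove Lemma~\ref{lem:key}. When $\alpha$ is not much larger than $p$, the bound~\eqref{eq:mean} suffices. Otherwise we also use the fact that a Hamming weight is an integer, and this is what produces the staircase.

\begin{pf}[Proof of Lemma~\ref{lem:key}]
Let $L$ and $N$ refer to the predictor $r_i=q_i$, so that $\E L=\sum_i\E h(q_i)$.

\emph{Case 1: $\alpha<10^5p$.} Insert Proposition~\ref{prop:scalar} into~\eqref{eq:chain}, and apply~\eqref{eq:mean} with $\epsilon=c_0$. Since $0<\lambda(p)\le1$, we obtain
\[
H_m^n(\alpha)\ge nh(\beta)-\chi-\ln\omega-C.
\]
Here $\beta\le Cp$, so~\eqref{eq:omega} gives $\omega\le C\zeta$ and $\zeta\ge c$. The lemma follows.

\emph{Case 2: $\alpha\ge10^5p$.} Now $\beta\le2\alpha$. Hence $0\le\chi\le1$, and $1\le\omega\le4\alpha\zeta/p$ by~\eqref{eq:omega}. Set
\[
\delta=\min\{10^{-3},\sqrt\zeta\},\qquad\gamma=\alpha\delta,\qquad b=\ln(e/\gamma),\qquad a=\ell-b,\qquad\xi=4\rho^2\delta.
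\]
From $\zeta\ge p/(4\alpha)$ we get $\gamma\ge100p$, so $a,b\ge1$. Next,
\[
D_p\ge\rho^2\max\left\{1,\ln\frac1{4\alpha}\right\}\ge\frac{\rho^2}4\ln\frac e\alpha,\qquad b\le\ln\frac e\alpha\cdot\ln\frac e\delta,\qquad32\,\delta\ln\frac e\delta\le1.
\]
These give $D_p/b\ge2\xi$. Also $D_p\le\ln(1/\alpha)\le b$. Therefore
\begin{equation}
\vartheta\triangleq\frac{D_p-\xi}b-\frac\xi a\quad\text{satisfies}\quad\vartheta\ge0\quad\text{and}\quad\vartheta+\frac\xi a\le1.\label{eq:theta}
\end{equation}

Consider the function
\[
\varphi(q)\triangleq h(\alpha*q)-h(\beta)+D_p\,p=D_p\,q-d(\alpha*q\|\beta).
\]
We bound it separately below and above $\gamma$. Bounding the divergence by the chi-square divergence gives $d(\alpha*q\|\beta)\le2\rho^2(q-p)^2/\alpha$. Moreover,
\begin{equation}
d(q\|p)\ge q\ln\frac qp-q+p=(q-p)^2\int_0^1\frac{1-x}{p+x(q-p)}\,dx.\label{eq:d}
\end{equation}
The integral decreases in $q$, and at $q=\gamma$ it is at least $(\ln(\gamma/p)-1)/\gamma\ge a/\gamma$. Thus
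\begin{equation}
\varphi(q)\ge D_p\,q-\frac\xi{2a}\,d(q\|p),\qquad0\le q\le\gamma.\label{eq:light}
\end{equation}
By Proposition~\ref{prop:scalar}, $\varphi(q)$ is a convex function of $h(q)$. Since $\varphi(0)\le0$, the ratio $\varphi(q)/h(q)$ is non-decreasing on $(0,1/2]$. We have $\varphi(\gamma)\ge(D_p-\xi)\gamma\ge0$ and $h(\gamma)\le b\gamma$, and so
\begin{equation}
\varphi(q)\ge\frac{D_p-\xi}b\,h(q),\qquad\gamma\le q\le1/2.\label{eq:heavy}
\end{equation}

Define
\[
J\triangleq\sum_{i:\,q_i<\gamma}X_i-t,\qquad G\triangleq\sum_{i:\,q_i\ge\gamma}L_i,\qquad R\triangleq\E\sum_{i:\,q_i<\gamma}d(q_i\|p).
\]
The variable $J$ is an integer, and $G\ge0$. Given $Y^{i-1}$, the means of $X_i$ and $L_i$ are $q_i$ and $h(q_i)$. Hence~\eqref{eq:chain}, \eqref{eq:light} and~\eqref{eq:heavy} give
\begin{equation}
H_m^n(\alpha)-nh(\beta)=\sum_i\E\varphi(q_i)-D_p\,t\ge D_p\,\E J+\frac{D_p-\xi}b\,\E G-\frac\xi{2a}R.\label{eq:split}
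\end{equation}

Now use a second predictor, equal to $q_i$ when $q_i\ge\gamma$ and to $p$ otherwise. Since $nh(p)=\ell t-n\ln(1-p)$, its loss $\hat L$ satisfies
\begin{equation}
\hat L\le nh(p)+G+\ell J,\qquad\E\hat L=\E L+R.\label{eq:hat}
\end{equation}
By~\eqref{eq:d}, $d(q\|p)\ge p/8$ for $q<p/2$, so $p\,\E N\le8R$. Applying~\eqref{eq:mean} to $L$ with $\epsilon=1/16$, and then using~\eqref{eq:hat}, we get
\[
R/2\le\E[G+\ell J]+\ln\omega+C.
\]
We substitute this in~\eqref{eq:split}. As $\ell=a+b$, the coefficient of $\E J$ becomes $\vartheta b$, and
\begin{equation}
H_m^n(\alpha)-nh(\beta)\ge\vartheta\,\E[G+bJ]-\frac\xi a(\ln\omega+C).\label{eq:almost}
\end{equation}

If $J\ge0$, then $G+bJ\ge0$. Otherwise $J\le-1$, and~\eqref{eq:hat} gives
\[
G+bJ=G+\ell J-aJ\ge\hat L-nh(p)+a.
\]
The second predictor never falls below $p$, so~\eqref{eq:tail} applies to $\hat L$. With $z\triangleq\omega e^{-a}$, and since $\chi\le1$, we conclude that $\Pr(G+bJ\le-x)\le Cze^{-x}$ for every $x>0$. Integrating over $x$,
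\[
\E[G+bJ]\ge-(\ln z)^+-C\min\{1,z\}.
\]
Also $\ln\omega\le a+(\ln z)^+$. By~\eqref{eq:theta} and~\eqref{eq:almost},
\[
H_m^n(\alpha)\ge nh(\beta)-(\ln z)^+-C\min\{1,z\}-C\delta.
\]
Finally, $z=e\omega p/((1-p)\gamma)\le C\zeta/\delta$. If $\zeta\le10^{-6}$, then $\delta=\sqrt\zeta$, and the three subtracted terms sum to at most $C\sqrt\zeta$. Otherwise they sum to at most $\ln(1+\zeta)+C$. In both cases the sum is at most $\Psi(\zeta)$, for a large enough absolute constant $K_0$.
\end{pf}

\begin{remark}
Lemma~\ref{lem:key} and Proposition~\ref{prop:ball} show that every Hamming ball of radius at most $n/2$ attains $H_m^n(\alpha)$ for its size, up to an absolute constant. In Gaussian space and on the sphere, the corresponding extremal problem is solved exactly by rearrangement~\cite{kow}. On the cube, Kirshner and Samorodnitsky~\cite{kis} showed that balls are extremal for noise stability up to factors polynomial in $n$. Other refinements of Mrs.\ Gerber's Lemma appear in~\cite{sam,os}.
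\end{remark}

\begin{thebibliography}{99}

\bibitem{ck} T.~A. Courtade and G.~R. Kumar, ``Which Boolean functions maximize mutual information on noisy inputs?'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~8, pp.~4515--4525, 2014.

\bibitem{chen} Z.~Chen, A.~Gohari, A.~Javanmard, H.~Lin, V.~Mirrokni, C.~Nair, and D.~P. Woodruff, ``A proof of the most informative Boolean function conjecture,'' arXiv:2609.24931, 2026.

\bibitem{kt} V.~K. Ky and T.~Tran, ``Dictators are most informative,'' arXiv:2609.24184, 2026.

\bibitem{mb} H.~Mahdavifar and A.~Beirami, ``The most informative bit and beyond: A proof of the Courtade--Kumar conjecture and multibit extensions,'' arXiv:2609.26444, 2026.

\bibitem{ks} D.~Kramer and M.~Saglam, ``On the most informative Boolean function under noise,'' arXiv:2611.05430, 2026.

\bibitem{ho} W.~Huleihel and O.~Ordentlich, ``How to quantize $n$ outputs of a binary symmetric channel to $n-1$ bits?'' arXiv:1701.03119, 2017.

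\bibitem{ct} V.~Chandar and A.~Tchamkerten, ``Most informative quantization functions,'' in \emph{Proc. ITA Workshop}, 2014.

\bibitem{wz} A.~D. Wyner and J.~Ziv, ``A theorem on the entropy of certain binary sequences and applications: Part I,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~6, pp.~769--772, 1973.

\bibitem{ec} E.~Erkip and T.~M. Cover, ``The efficiency of investment information,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~3, pp.~1026--1040, 1998.

\bibitem{zyw} Z.~Zhang, E.-H. Yang, and V.~K. Wei, ``The redundancy of source coding with a fidelity criterion, Part one: Known statistics,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~1, pp.~71--91, 1997.

\bibitem{kv} V.~Kostina and S.~Verd\'u, ``Nonasymptotic noisy lossy source coding,'' arXiv:1401.5125, 2014.

\bibitem{hjmr} P.~Harsha, R.~Jain, D.~McAllester, and J.~Radhakrishnan, ``The communication complexity of correlation,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~1, pp.~438--449, 2010.

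\bibitem{ppv} Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~5, pp.~2307--2359, 2010.

\bibitem{esseen} C.~G. Esseen, ``On the concentration function of a sum of independent random variables,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol.~9, pp.~290--308, 1968.

\bibitem{kow} G.~Kindler, R.~O'Donnell, and D.~Witmer, ``Continuous analogues of the most informative function problem,'' arXiv:1506.03167, 2015.

\bibitem{kis} N.~Kirshner and A.~Samorodnitsky, ``A moment ratio bound for polynomials and some extremal properties of Krawchouk polynomials and Hamming spheres,'' arXiv:1909.11929, 2019.

\bibitem{sam} A.~Samorodnitsky, ``On the entropy of a noisy function,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~10, pp.~5446--5464, 2016.

\bibitem{os} O.~Ordentlich and O.~Shayevitz, ``Minimum MS. E. Gerber's Lemma,'' arXiv:1506.00253, 2015.

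\end{thebibliography}

\end{document}
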